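# Chordal Hessian Sparsity with Polylogarithmic Cliques Does Not Reduce the Oracle Complexity of Smooth Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse quasi-Newton methods based on matrix completion assume that the Hessian has a known chordal pattern with small cliques. We show that this assumption need not reduce the number of iterations of any method. Let $\kappa$ be a sufficiently large condition number, $\varepsilon\le 1/18$ a relative accuracy, $\tau=\sqrt\kappa\ln(1/\varepsilon)$ and $\eta>0$ a fixed number. We construct smooth strongly convex functions of at most $\tau^{3+\eta}$ variables, whose Hessians have a known chordal pattern with $(\ln\tau)^{O(1)}$ entries per row, on which every randomized method needs $\Omega(\tau)$ rounds of evaluations. A round may return all derivatives of every element function at polynomially many points. The bound matches the accelerated gradient method up to an absolute constant. In slightly superpolynomial dimension, cliques of size $O(\ln\tau\ln\ln\tau)$ already force $\kappa^{1/2-\eta}\ln(1/\varepsilon)$ rounds. For band matrices of order $n$ and polylogarithmic bandwidth, with polynomial condition number and inverse polynomial accuracy, $n^{1/3-\eta}$ rounds are necessary. Cliques of bounded size are not covered.

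**Keywords:** sparse quasi-Newton method; chordal graph; matrix completion; automatic differentiation; oracle complexity; lower bound

**MSC:** 90C25; 90C53; 90C60; 65K05

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n,\qquad \mu I\preceq\nabla^2f(x)\preceq LI, \tag{1}$$

with condition number $\kappa=L/\mu$, minimizer $x^*$ and optimal value $f^*$. Suppose that a graph $G$ on $\{1,\dots,n\}$ is known such that $(\nabla^2f(x))_{ij}=0$ whenever $i\ne j$ are not adjacent.

Many methods exploit this information. Toint [1] and Fletcher [2] proposed quasi-Newton updates that preserve the pattern. The partitioned methods of Griewank and Toint [3] treat the elements of a partially separable function one by one. Yamashita [4] introduced the matrix completion quasi-Newton (MCQN) method, which is cheap when $G$ is chordal and has small cliques. Dai and Yamashita [5] extended its local superlinear convergence to Broyden's convex family, and they analyzed its global convergence in two dimensions [6]. Cao and An [7] replaced the gradient difference in MCQN by an exact Hessian-vector product, obtained by automatic differentiation. They proved local superlinear convergence and compared iteration counts on problems with banded and similar patterns.

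Behind this work lies the expectation that sparsity saves iterations as well as storage. If every row has at most $s$ entries, then $s^2$ Hessian-vector products determine the Hessian by grouping columns [8]. If $G$ is also chordal, the Newton equation can be solved without fill-in. A quadratic problem is then solved at once, whatever its condition number. It is natural to ask whether, on such patterns, some method needs far fewer iterations than the accelerated gradient method for all functions (1).

Without sparsity, the complexity of (1) is of order $\sqrt\kappa\ln(1/\varepsilon)$ [9,10]. Higher derivatives do not help unless their Lipschitz constants are restricted [9,11,12], and there are related bounds for randomized and parallel methods [13,14]. These results do not answer the question. The classical hard quadratic is tridiagonal, but it is hard only for restricted methods. The bounds for general methods hide the function behind unknown directions, which makes the Hessian dense. For sums of convex elements of total dimension $m$, Dong et al. [15] showed that about $m\ln(1/\varepsilon)$ evaluations of single elements are necessary and sufficient. For small elements, their lower bound amounts to only about $\ln(1/\varepsilon)$ evaluations of the whole sum.

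The contribution of this paper is a negative answer. Put $\tau=\sqrt\kappa\ln(1/\varepsilon)$, where the goal is $f(x)-f^*\le\varepsilon\mu R^2$ and $\|x^*\|\le R$. For fixed $\eta>0$, large $\kappa$ and $\varepsilon\le1/18$, we prove the following.

Firstly, $\Omega(\tau)$ rounds of evaluations are necessary on a known chordal pattern of degree $(\ln\tau)^{O(1)}$ with $n\le\tau^{3+\eta}$ (Theorem 1). This is the full complexity of the dense problem.

Secondly, cliques of size $O(\ln\tau\ln\ln\tau)$ force $\kappa^{1/2-\eta}\ln(1/\varepsilon)$ rounds, with $n\le\tau^{O(\ln\ln\tau)}$ (Theorem 2). Hence the worst-case number of rounds is at least $\exp(\Omega(\omega/\ln\omega))$ for clique size $\omega$, even when $\ln n$ and $\ln\kappa$ are at most $\omega$.

Thirdly, polylogarithmic bandwidth forces $n^{1/3-\eta}$ rounds, when the parameters of the problem are polynomial in $n$ (Theorem 3).

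The proof encodes a long sequence of table lookups in a convex function. Pointer chasing is a standard source of round lower bounds [16], and smoothing by local convolution has been used for higher-order oracles [17]. The difficulty here is that one convex lookup multiplies the error of its input by a constant, so a long sequence transmits nothing. We remove this amplification by a recursive gate that uses only small cliques. The gate relies on a code with small overlaps, as in superimposed coding [18], and its use of redundancy is in the spirit of von Neumann's reliable circuits [19].

The rest of the paper is arranged as follows. Section 2 introduces the encoding and proves four lemmas. Section 3 constructs the hard functions and derives their properties. Section 4 establishes the lower bounds for chordal patterns. Section 5 treats band matrices and further consequences, and Section 6 concludes.

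## 2. A Convex Encoding of Table Lookups

All norms are Euclidean, and $[q]=\{1,\dots,q\}$. Fix integers $k\ge2$ and $\ell\ge1$, real numbers $0<\gamma\le1/(6k)$ and $\delta>0$, and put $q=\lceil2/\gamma\rceil$.

**Lemma 1.** *There is a set $\Theta\subseteq[q]^\ell$ of $M\ge e^{\gamma\ell/6}$ words, any two of which agree in fewer than $\gamma\ell$ positions.*

**Proof.** Take a maximal such set. Every word then agrees with some member in at least $\gamma\ell$ positions. A random word agrees with a given member in at most $\gamma\ell/2$ positions on average. By Chernoff's bound, it agrees in at least $\gamma\ell$ positions with probability at most $e^{-\gamma\ell/6}$. Hence $Me^{-\gamma\ell/6}\ge1$. □

A *register* is a block of variables $X=(m,u)\in\mathbb R\times\mathbb R^{\ell\times q}$. For $\theta\in\Theta$, let $v_\theta$ have the entry $\ell^{-1/2}$ at the positions $(s,\theta_s)$ and zero elsewhere. Define

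$$e_\theta=(1,v_\theta),\qquad D_\theta(X)=m-\langle v_\theta,u\rangle,\qquad d_{st}(X)=\ell^{-1/2}m-u_{st}.$$

The linear form $D_\theta$ measures how far a register is from holding the word $\theta$. It has norm $\sqrt2$, as does $e_\theta$. For $\sigma\ne\theta$,

$$D_\theta(e_\theta)=0,\qquad 1-\gamma\le D_\theta(e_\sigma)\le1,\qquad\|e_\theta-e_\sigma\|^2=2D_\theta(e_\sigma). \tag{2}$$

Moreover, $d_{st}(e_\sigma)$ equals $0$ if $\sigma_s=t$ and $\ell^{-1/2}$ otherwise, and

$$D_\theta(X)=\ell^{-1/2}\sum_{s=1}^{\ell}d_{s\theta_s}(X). \tag{3}$$

The unknown data are tables $F_1,\dots,F_T:\Theta\to\Theta$. For an interval of indices $I=\{i,\dots,j\}$, write $F_I=F_j\circ\cdots\circ F_i$ and $h(I)=\lceil\log_k|I|\rceil$.

A *test* is a pair $(P,K)$, where $P$ is a linear map of the variables and $K$ is a nonempty closed convex set. A point $x$ passes the test if $Px\in K$. We now define two kinds of *units*. Each has an input register $X$ and an output register $Y$, called its terminals.

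**Leaves.** The leaf for the index $i$ has a single test, with $Px=(X,Y)$. Put $\psi_{\theta\xi}(X,Y)=D_\xi(Y)-4D_\theta(X)$, and let

$$K^0=\{\psi_{\theta\xi}+\psi_{\theta'\xi'}\le0\ \text{ for all }\theta\ne\theta'\text{ and all }\xi,\xi'\},$$

$$K=K^0\cap\{\psi_{\theta,F_i(\theta)}\le\delta\ \text{ for all }\theta\}. \tag{4}$$

These are the only tests that depend on the tables.

**Gates.** The gate for an interval $I$ contains one *chain* for each $(s,t)\in[\ell]\times[q]$. A chain consists of new registers $X_{st}=Z_0,Z_1,\dots,Z_r=Y_{st}$ and of $r$ units, where the $i$th unit has terminals $Z_{i-1},Z_i$.

- If $|I|=1$, then $r=1$ and the unit is a leaf for the index in $I$.
- If $|I|\ge2$, split $I$ into $r=\min\{k,|I|\}$ consecutive intervals $I_1,\dots,I_r$ of nearly equal length, and let the $i$th unit be a gate for $I_i$. Note that $h(I_i)\le h(I)-1$.

In addition, the gate has one test for each $s\in[\ell]$. With $X=(m,u)$, its linear map is

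$$Px=\big(\ell^{-1/2}X,\ \ell^{-1/2}Y,\ (u_{st})_{t\in[q]},\ (X_{st},Y_{st})_{t\in[q]}\big). \tag{5}$$

Its set $K$ is defined by the following inequalities, for all $\theta,\xi\in\Theta$ and with $t=\theta_s$:

$$D_\theta(X_{st})+d_{st}(X)-(1+2\gamma)\ell^{-1/2}D_\theta(X)\le0, \tag{6}$$

$$\ell^{-1/2}D_\xi(Y)-D_\xi(Y_{st})-d_{st}(X)\le0. \tag{7}$$

Here the left sides are read as linear forms in the coordinates (5). As such, they have norm at most $\sqrt6$. The forms $\psi_{\theta\xi}$ have norm $\sqrt{34}$. Thus the left sides of (6) and (7), and the forms $\psi_{\theta,F_i(\theta)}$ in (4), are at most

$$V=6\operatorname{dist}(Px,K)+\delta, \tag{8}$$

where $(P,K)$ is the test concerned. For a unit or chain $U$, let $E(U)$ be the sum of $V^2$ over all tests inside $U$, at all depths.

The *exact filling* of a unit for $I$, with input $\sigma$ and amplitude $A\ge0$, sets $X=Ae_\sigma$ and $Y=Ae_{F_I(\sigma)}$. In a gate, each chain $(s,\sigma_s)$ is filled with amplitude $\ell^{-1/2}A$. Its units are filled exactly, the first with input $\sigma$ and each later one with the output word of its predecessor. All other chains are set to zero.

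**Lemma 2.** *An exact filling passes all tests of the unit. In a gate for $I$, the registers other than the terminals have total squared norm at most $(10|I|-6)A^2$.*

**Proof.** The zero point passes all tests, and by scaling it suffices to verify the inequalities with $A=1$ and with $0$ in place of $\delta$.

In a leaf, two distinct words cannot both equal $\sigma$. By (2), each sum in $K^0$ is therefore at most $2-4(1-\gamma)\le0$. The form $\psi_{\theta,F_i(\theta)}$ vanishes if $\theta=\sigma$ and is at most $1-4(1-\gamma)$ otherwise.

In a gate, suppose first that $\theta_s=\sigma_s$. The left side of (6) is $-2\gamma\ell^{-1/2}D_\theta(e_\sigma)\le0$, and that of (7) is zero. If $\theta_s\ne\sigma_s$, the chain $(s,\theta_s)$ is zero. The left side of (6) is then at most $\ell^{-1/2}(1-(1+2\gamma)(1-\gamma))\le0$, and that of (7) is $\ell^{-1/2}(D_\xi(Y)-1)\le0$. The inner tests hold by induction.

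Let $w(I)$ denote the squared norm in the statement. There are $\ell$ nonzero chains, each with squared amplitude $1/\ell$. Hence $w(I)=4$ if $|I|=1$. Otherwise $r\ge2$, and

$$w(I)=2(r+1)+\sum_iw(I_i)\le10|I|-4r+2\le10|I|-6.\qquad\square$$

The next lemma is the key step. A leaf multiplies the error by $4$. A gate multiplies it by at most $1+8\gamma$, however long its interval is.

**Lemma 3.** *For a gate $U$ for $I$, there is a number $\lambda(I)\in[1,1+8\gamma]$ such that, at every point $x$ and for every $\theta\in\Theta$,*

$$D_{F_I(\theta)}(Y)\le\lambda(I)D_\theta(X)+\sqrt{c(I)E(U)},\qquad c(I)=51e^{16\gamma kh(I)}|I|-25. \tag{9}$$

**Proof.** Put $\xi=F_I(\theta)$. We first show that every chain $U_{st}$ of the gate satisfies

$$D_\xi(Y_{st})\le\Gamma D_\theta(X_{st})+\sqrt{c'E(U_{st})}, \tag{10}$$

where $1\le\Gamma\le4$ and $c'\le c(I)-25$ do not depend on $(s,t)$.

If $|I|=1$, this follows from (4) and (8), with $\Gamma=4$ and $c'=1$.

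If $|I|\ge2$, use induction and compose the inequalities (9) of the $r$ units. This is allowed because their factors $\lambda(I_i)$ are positive. We get $\Gamma=\prod_i\lambda(I_i)\le e^{8\gamma k}\le4$. By the Cauchy–Schwarz inequality we may take

$$c'=e^{16\gamma k}\sum_ic(I_i)\le51e^{16\gamma kh(I)}|I|-50=c(I)-25.$$

Now fix $s$ and let $t=\theta_s$. Let $V_s$ be the quantity (8) for the $s$th test of the gate. Applying (7), (10) and (6) in turn gives

$$\ell^{-1/2}D_\xi(Y)\le(1-\Gamma)d_{st}(X)+\Gamma(1+2\gamma)\ell^{-1/2}D_\theta(X)+5V_s+\sqrt{c'E(U_{st})}.$$

Multiply by $\ell^{-1/2}$ and sum over $s$. By (3), the terms in $X$ add up to $(1+2\gamma\Gamma)D_\theta(X)$. By the Cauchy–Schwarz inequality, the remaining terms add up to at most $\sqrt{(25+c')E(U)}$. This proves (9) with $\lambda(I)=1+2\gamma\Gamma$. □

Each test gives a smooth convex function. Let $\rho=\delta/12$. Define $\varphi_K$ as the convolution of $\frac12\operatorname{dist}(\cdot,K)^2$ with a fixed even $C^\infty$ probability density supported in the ball of radius $\rho$.

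**Lemma 4.** *The function $\varphi_K$ is $C^\infty$, has bounded third derivatives, and satisfies*

$$0\preceq\nabla^2\varphi_K\preceq I,\qquad0\le\varphi_K-\tfrac12\operatorname{dist}(\cdot,K)^2\le\delta^2. \tag{11}$$

*For a leaf with index $i$ and any point $z$, there is a word $\theta$, depending only on $z$, such that $F_i(\theta)$ determines $\varphi_K$ in a neighborhood of $z$.*

**Proof.** The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and has a $1$-Lipschitz gradient. The first assertions follow from this fact, Jensen's inequality and the evenness of the density.

Let $\pi$ be the projection onto $K^0$. By the definition of $K^0$, at most one word $\theta$ satisfies $\psi_{\theta\xi}(\pi z)>0$ for some $\xi$. Choose this word, or a fixed word if there is none. Put

$$K'=K^0\cap\{\psi_{\theta,F_i(\theta)}\le\delta\}\supseteq K.$$

Let $\|z'-z\|\le2\rho$, and let $y$ be the projection of $z'$ onto $K'$. We show that $y\in K$.

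If $\pi z'\in K'$, then $y=\pi z'$. Since $\pi$ is nonexpansive, $\psi_{\theta'\xi}(y)\le12\rho=\delta$ for all $\theta'\ne\theta$ and all $\xi$. If $\pi z'\notin K'$, then $\psi_{\theta,F_i(\theta)}(y)=\delta$. In that case $y\in K^0$ gives $\psi_{\theta'\xi}(y)\le-\delta$ for all $\theta'\ne\theta$ and all $\xi$.

Hence the distances to $K$ and $K'$ agree within $2\rho$ of $z$, and $\varphi_K=\varphi_{K'}$ within $\rho$ of $z$. □

## 3. The Hard Functions and Related Properties

One gate is enough for constant accuracy. To obtain the factor $\ln(1/\varepsilon)$, we join $J$ gates of decreasing amplitude by couplings that round each output to a codeword. Choose integers $N\ge2$, $J\ge1$ and $h\ge1$ with $k^h\ge N$, and put

$$T=NJ,\qquad\alpha=\frac1{2000},\qquad A_j=\alpha^{j-1},\qquad\bar N=e^{16\gamma kh}N,\qquad\Pi=\operatorname{conv}\{e_\theta:\theta\in\Theta\}.$$

Choose $\mu$ such that

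$$0<\mu\le\frac{\alpha^2}{N\bar N}. \tag{12}$$

Fix a word $\theta^0$, and let $\theta^i=F_i(\theta^{i-1})$ and $\sigma_j=\theta^{jN}$.

**Construction 1 (Hard function with a chordal pattern)**

**Step 1.** For $j=1,\dots,J$, create a gate for $\{(j-1)N+1,\dots,jN\}$ with new terminals $X_j,Y_j$. Its registers form *stage $j$*. Let $n$ be the total number of variables, and set $\delta=\alpha A_J/\sqrt{n\bar N}$.

**Step 2.** For each $j$, add the output test $Y_j\in A_j\Pi$.

**Step 3.** Write $\hat Y_j=Y_j/A_j$, and let $\hat Y_0$ be the constant $e_{\sigma_0}$. For each $j$, add the coupling test whose squared distance is

$$g_j=\min_{Z\in\Pi}\Big\{\|X_j-A_jZ\|^2+\frac{A_j^2}{\bar N}\|Z-2\hat Y_{j-1}\|^2\Big\}.$$

For $j\ge2$, it has $Px=(X_j,2\alpha\bar N^{-1/2}Y_{j-1})$ and $K=\{(A_jZ,A_j\bar N^{-1/2}Z):Z\in\Pi\}$. For $j=1$, it has $Px=(X_1,0)$, and the constant is absorbed into $K$.

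**Step 4.** With sums over all tests, define

$$f(x)=\sum\varphi_K(Px)+\frac\mu2\|x\|^2,\qquad\Phi(x)=\frac12\sum\operatorname{dist}(Px,K)^2+\frac\mu2\|x\|^2.$$

**Proposition 1.** *There are at most $n$ tests, $T\le n\le\bar n:=8T(\ell q)^{h+2}$, and $\mu I\preceq\nabla^2f\preceq4I$. There is a chordal graph $G$, independent of the tables, such that every test involves only the variables of one clique. The cliques of $G$ have size at most*

$$\bar\omega=(2+q(k+1))(\ell q+1),$$

*and its degrees are at most $(2\ell+2)\bar\omega$.*

**Proof.** A stage has at most $N(\ell q)^d$ units at depth $d$, and the depth ranges from $0$ to $h+1$. Every register is a terminal of a unit and has $\ell q+1$ entries. This gives $n\le\bar n$. Every index has its own leaves, so $n\ge T$. The leaf tests, the gate tests, and the tests of Steps 2 and 3 are each no more numerous than the registers. Thus there are at most $n$ tests.

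Consider the sum $\sum\|Px\|^2$. By (5), the squared norm of a register enters with weight at most $2$ when the register is the input of a unit. It enters with weight at most $1$ in each of its other roles: as the output of a unit, as the end of a chain, in an output test, or in a coupling test. Every register has total weight at most $3$. With (11) and $\mu\le1$, this gives the Hessian bounds.

Define *bags* of registers as follows. Take the sets $\{X_j,Y_j\}$ and $\{Y_{j-1},X_j\}$. For each gate and each $s$, also take the terminals of the gate together with the registers $Z_0,\dots,Z_r$ of its $q$ chains $(s,t)$. Join two variables in $G$ if they lie in a common bag. Every test then involves only one bag.

List the bags stage by stage, with outer gates before inner ones. Each bag meets the union of the earlier bags inside a single earlier bag. Hence $G$ is chordal and every clique lies in a bag. A bag has at most $\bar\omega$ variables, and a register lies in at most $2\ell+2$ bags. □

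Next we show that every nearly optimal point reveals the result of the last lookup.

**Proposition 2.** *If $f(x)\le f^*+\alpha^2A_J^2/\bar N$, then*

$$\|\hat Y_J-e_{\theta^T}\|\le\frac14,\qquad\mu\|x\|^2\le\frac{18\alpha^2}{\bar N}. \tag{13}$$

**Proof.** By (11), we have $\Phi\le f\le\Phi+n\delta^2$. Therefore

$$\Phi(x)\le\Phi(x')+2\alpha^2A_J^2/\bar N\quad\text{for every }x'. \tag{14}$$

We prove $\|\hat Y_j-e_{\sigma_j}\|\le1/4$ by induction on $j$. The case $j=0$ is trivial. Assume the bound for $j-1$, and write $e=e_{\sigma_{j-1}}$.

Let $x'$ agree with $x$ in the stages before $j$. Fill each stage $i\ge j$ of $x'$ exactly, with input $\sigma_{i-1}$ and amplitude $A_i$. By Lemma 2, such a stage passes its gate, leaf and output tests, and has squared norm at most $10NA_i^2$. Also,

$$g_j(x')\le\frac{A_j^2}{\bar N}\|e-2\hat Y_{j-1}\|^2,\qquad g_i(x')\le\frac{2A_i^2}{\bar N}\quad(i>j).$$

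By (12),

$$\sum_{i\ge j}10\mu NA_i^2+\sum_{i>j}\frac{2A_i^2}{\bar N}\le\frac{14\alpha^2A_j^2}{\bar N}.$$

Let $Z$ attain the minimum in $g_j(x)$. Let $S_j$ be the sum of the squared distances at $x$ of the gate and leaf tests of stage $j$. Let $x_{\ge j}$ denote the part of $x$ in the stages from $j$ on. In (14), cancel the terms that involve only earlier stages, and drop the later tests from the left side. This yields

$$\|X_j-A_jZ\|^2+\frac{A_j^2}{\bar N}Q+\operatorname{dist}(Y_j,A_j\Pi)^2+S_j+\mu\|x_{\ge j}\|^2\le\frac{18\alpha^2A_j^2}{\bar N}, \tag{15}$$

where

$$Q=\|Z-2\hat Y_{j-1}\|^2-\|e-2\hat Y_{j-1}\|^2=\|Z-e\|^2+2\langle Z-e,\,e-2\hat Y_{j-1}\rangle.$$

For every vertex $e_\sigma\ne e$ of $\Pi$, (2) and the induction hypothesis give

$$\langle e_\sigma-e,\,e-2\hat Y_{j-1}\rangle=-\langle e_\sigma-e,e\rangle+2\langle e_\sigma-e,\,e-\hat Y_{j-1}\rangle\ge1-\gamma-\frac{\sqrt2}{2}>0.$$

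Hence $Q\ge\|Z-e\|^2$, and all terms on the left of (15) are nonnegative. The case $j=1$ gives the second inequality in (13).

From (15) we get $\|X_j-A_je\|\le10\alpha A_j$, so $|D_{\sigma_{j-1}}(X_j)|\le15\alpha A_j$. For the gate $U$ of stage $j$, (8) and (15) give

$$\sqrt{E(U)}\le6\sqrt{S_j}+\delta\sqrt n\le31\alpha A_j/\sqrt{\bar N}.$$

In Lemma 3 we have $\lambda(I)\le2$ and $c(I)\le64\bar N$. Consequently,

$$D_{\sigma_j}(\hat Y_j)\le30\alpha+8\cdot31\alpha=278\alpha.$$

By (15), some $Z'\in\Pi$ satisfies $\|Z'-\hat Y_j\|\le5\alpha$, and then $D_{\sigma_j}(Z')\le286\alpha$. Write $Z'$ as a convex combination of vertices, and let $\beta$ be the total weight of those other than $e_{\sigma_j}$. By (2),

$$(1-\gamma)\beta\le286\alpha,\qquad\|Z'-e_{\sigma_j}\|\le\sqrt2\,\beta.$$

Since $\gamma\le1/12$, we obtain $\|\hat Y_j-e_{\sigma_j}\|\le450\alpha<1/4$. This completes the induction. □

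**Remark 1.** By (2), distinct points $e_\theta$ are more than $1$ apart. Thus (13) determines $\theta^T$ from $x$. Applying the proposition to $x^*$ also shows that $\|x^*\|\le R_0$, where $R_0^2=18\alpha^2/(\mu\bar N)$.

## 4. The Lower Bounds

Let $\mathcal F(G,\mu,L,R)$ be the class of functions that satisfy (1) and $\|x^*\|\le R$, and that are given in the form

$$f(x)=\sum_if_i(x)+\frac\mu2\|x\|^2.$$

Here each element $f_i$ is convex and $C^\infty$, has a Lipschitz Hessian, and depends only on the variables of one clique of $G$. We allow the following methods.

**Assumption 1.** *An integer $p\ge0$ is fixed.*

*(1) The method knows $G$, $\mu$, $L$, $R$, the clique of each element, and the distribution from which $f$ is drawn.*

*(2) In each round it chooses at most $n^p$ points for each element. It receives the value and the derivatives of all orders of that element at these points.*

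*(3) The points of a round, and the final output, are arbitrary measurable functions of the earlier answers and of a random seed.*

Function values, gradients, Hessians and Hessian-vector products of $f$ are all available in this model. Computation between rounds is free.

We call a distribution on finitely many functions *$t$-hard for accuracy $\varepsilon$* if every such method with at most $t$ rounds satisfies

$$\Pr\{f(x)-f^*\le\varepsilon\mu R^2\}\le\frac1{10},$$

where $x$ is its output. For each method, some fixed function of the family then satisfies the same bound.

The following fact on pointer chasing is standard. We include its short proof.

**Lemma 5.** *Let $F_1,\dots,F_T$ be independent uniformly random tables. Suppose that a procedure reads at most $\nu$ entries in total, in at most $T-1$ rounds, and that the positions read in a round depend only on earlier rounds and on a random seed. Then it outputs $\theta^T$ with probability at most $(\nu+1)/M$.*

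**Proof.** Draw independent uniform words $\theta^1,\dots,\theta^T$ and independent uniform tables $F_i'$. Let $F_i$ equal $F_i'$, except that $F_i(\theta^{i-1})=\theta^i$. This gives the required distribution.

Consider an auxiliary run in which round $j$ is answered from $F_i$ for $i\le j$ and from $F_i'$ for $i>j$. The positions read in round $j$ depend only on the seed, the tables $F_i'$ and $\theta^1,\dots,\theta^{j-1}$. An answer in that round can differ from the true one only if entry $\theta^{i-1}$ of a table $i>j$ is read. Since $i-1\ge j$, this has probability at most $1/M$ for each read. Thus the two runs differ with probability at most $\nu/M$.

The output of the auxiliary run is independent of $\theta^T$. It is therefore correct with probability $1/M$. □

**Lemma 6.** *Let $0<\varepsilon\le1/18$, $\mu=4/\kappa$ and*

$$J=1+\Big\lfloor\frac{\ln(1/(18\varepsilon))}{\ln\alpha^{-2}}\Big\rfloor. \tag{16}$$

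*Suppose that (12) holds, that $h\le2\ln T$, and that $1/\gamma\le(\ln T)^D$ for a constant $D$. There is a constant $C_1$, depending only on $D$ and $p$, with the following property. If $T$ is sufficiently large in terms of $D$ and $p$, and*

$$\ell=\lceil C_1\gamma^{-1}\ln T\ln\ln T\rceil, \tag{17}$$

*then Construction 1 with random tables gives a distribution on $\mathcal F(G,\mu,4,R_0)$ that is $(T-1)$-hard for accuracy $\varepsilon$.*

**Proof.** Membership in the class follows from Lemma 4, Proposition 1 and Remark 1.

For any fixed $C_1$ and large $T$, we have $\ell q\le(\ln T)^{2D+2}$. Hence $\ln\bar n\le C_2\ln T\ln\ln T$, where $C_2$ depends only on $D$. Take $C_1=6(p+3)C_2$. Lemma 1 then gives

$$M\ge\bar n^{p+3}\ge20n^{p+2}.$$

By Lemma 4, each evaluation of an element can be simulated by reading at most one table entry, whose position depends only on the point chosen. A method with at most $T-1$ rounds therefore reads at most $Tn^{p+1}\le n^{p+2}$ entries.

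By (16), we have $18\varepsilon\le A_J^2$, so $\varepsilon\mu R_0^2\le\alpha^2A_J^2/\bar N$. A successful output thus determines $\theta^T$, by Proposition 2 and Remark 1. By Lemma 5, success has probability at most $(n^{p+2}+1)/M\le1/10$. □

Rescaling $x$ and $f$ transfers Lemma 6 to any $\mu$, $L$ and $R$ with $L/\mu=\kappa$. Note also that (16) implies

$$\tfrac1{19}\ln(1/\varepsilon)\le J\le\ln(1/\varepsilon). \tag{18}$$

We can now prove the main result.

**Theorem 1.** *Fix $p$ and $\eta\in(0,1)$. There are constants $C$ and $\kappa_0$, depending only on $p$ and $\eta$, such that the following holds. Let $\kappa=L/\mu\ge\kappa_0$, $R>0$, $0<\varepsilon\le1/18$ and $\tau=\sqrt\kappa\ln(1/\varepsilon)$. Then there are a chordal graph $G$ with*

$$n\le\tau^{3+\eta},\qquad\text{maximum degree}\le(\ln\tau)^C,$$

*and a distribution on $\mathcal F(G,\mu,L,R)$ that is $10^{-6}\tau$-hard for accuracy $\varepsilon$.*

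**Proof.** Take $J$ from (16), let $T=NJ$ and $B=\lceil5/\eta\rceil$, and choose

$$N=\Big\lfloor\alpha\sqrt{\frac{\kappa}{4e}}\Big\rfloor,\qquad k=\lceil(\ln T)^B\rceil,\qquad h=\lceil\log_kT\rceil,\qquad\gamma=\frac1{16kh}.$$

Then $\bar N=eN$, and (12) holds with $\mu=4/\kappa$. For large $\kappa$, (18) gives $10^{-6}\tau<T\le\tau$. Moreover, $h\le\ln T$ and $1/\gamma\le(\ln T)^{B+2}$. Lemma 6 gives the hardness.

By (17), for large $T$,

$$\ell q\le k^2(\ln T)^4\le k^{2+4/B}.$$

Since $k^{h+2}\le k^3T$, Proposition 1 gives

$$n\le8T(k^3T)^{2+4/B}\le T^{3+\eta}.$$

Finally, $k$, $\ell$ and $q$ are bounded by fixed powers of $\ln T$, and so is the degree of $G$. □

**Remark 2.** Theorem 1 is optimal up to an absolute constant. The accelerated gradient method gives $f(x_t)-f^*\le2L\|x_0-x^*\|^2/t^2$ [20]. After $\lceil\sqrt{8\kappa}\rceil$ steps, the error is at most $\mu\|x_0-x^*\|^2/4$, and the squared distance to $x^*$ is at least halved. Restarting therefore reaches the error $\varepsilon\mu R^2$ with $O(\tau)$ gradients, without any use of the pattern.

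A different choice of parameters gives nearly logarithmic cliques, at a small loss in the exponent and with a larger dimension.

**Theorem 2.** *Fix $p$ and $\eta\in(0,1/2)$. There are constants $C$ and $\kappa_0$, depending only on $p$ and $\eta$, such that the following holds for $\kappa,R,\varepsilon,\tau$ as in Theorem 1. There are a chordal graph $G$, with largest clique of size $\omega$ and*

$$\max\{\omega,\ \ln n\}\le C\ln\tau\ln\ln\tau,$$

*and a distribution on $\mathcal F(G,\mu,L,R)$ that is $\kappa^{1/2-\eta}\ln(1/\varepsilon)$-hard for accuracy $\varepsilon$.*

**Proof.** Take $J$ from (16), and choose

$$N=\Big\lfloor\Big(\frac{\alpha^2\kappa}{12}\Big)^{1/(2+2\eta)}\Big\rfloor,\qquad k=2,\qquad h=\lceil\log_2N\rceil,\qquad\gamma=\frac\eta{32}.$$

Then $\bar N=e^{\eta h}N\le3N^{1+2\eta}$, so (12) holds with $\mu=4/\kappa$. Since $1/(2+2\eta)\ge(1-\eta)/2$, (18) gives

$$\kappa^{1/2-\eta}\ln(1/\varepsilon)<T\le\tau$$

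for large $\kappa$. Lemma 6 applies with $D=1$.

Now $k$ and $q$ are constants, and $\ell=O(\ln T\ln\ln T)$. Proposition 1 gives $\omega\le\bar\omega=O(\ell)$ and $\ln n=O(\ln T\ln\ln T)$. □

## 5. Band Matrices and Other Consequences

The first consequence concerns the dependence on the clique size, which governs the cost of matrix completion.

**Corollary 1.** *Fix $p$. There is a constant $c>0$ such that, for every large $\omega$, there are a chordal graph $G$ with cliques of size at most $\omega$ and a distribution on $\mathcal F(G,\mu,L,R)$ that is $\exp(c\,\omega/\ln\omega)$-hard for accuracy $1/18$. Moreover, $\ln n\le\omega$ and $\ln\kappa\le\omega$.*

**Proof.** Apply Theorem 2 with $\eta=1/4$, $\varepsilon=1/18$ and $\kappa=\exp(4c\,\omega/\ln\omega)$, where $c$ is small enough. □

In particular, no method solves all chordal problems in a number of rounds polynomial in $\omega$, $\ln n$, $\ln\kappa$ and $\ln(1/\varepsilon)$.

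The second consequence concerns smooth convex problems. Taking $\kappa=(10^6t)^2$ and $\varepsilon=1/18$ in Theorem 1 shows that, for large $t$, the error after $t$ rounds is $\Omega(LR^2/t^2)$ with probability at least $9/10$. This is the classical optimal order, here on a known chordal pattern of degree $(\ln t)^{O(1)}$.

Finally, the construction can be laid out along a band.

**Theorem 3.** *Fix $p$ and $\eta\in(0,1/3)$. There is a constant $C$ such that, for infinitely many $n$, there is a distribution on finitely many $C^\infty$ functions of $n$ variables with the following properties. Each function is a sum of convex elements, its Hessian has bandwidth at most $(\ln n)^C$, and*

$$n^{-C}I\preceq\nabla^2f\preceq n^CI,\qquad\|x^*\|\le n^C.$$

*Every method as in Assumption 1 with at most $n^{1/3-\eta}$ rounds achieves $f(x)-f^*\le n^{-C}$ with probability at most $1/10$.*

**Proof.** Start from the unscaled functions $f$ in the proof of Theorem 1, with $\varepsilon=1/18$ and with $2p$ in place of $p$. Then $J=1$. Write $n_0$ for their dimension, so that $T\le n_0\le T^{3+\eta}$. An exact filling shows that $f^*\le1$.

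The bags of Proposition 1 form a tree with root $\{X_1,Y_1\}$. The parent of a bag of an inner gate is the bag that contains that gate's chain. The tree has at most $n_0$ nodes and at most $h+2$ levels. Number the bags in depth-first order, and let $\mathcal S_i$ be the union of the bags on the path from the root to bag $i$. Then $|\mathcal S_i|\le(h+2)\bar\omega$, and the indices $i$ for which a given variable lies in $\mathcal S_i$ form an interval.

Introduce one copy of each variable for every set $\mathcal S_i$ that contains it, and order the copies by $i$. Their number $n$ satisfies

$$n_0\le n\le(h+2)\bar\omega n_0\le\min\{n_0^2,\ T^{3+2\eta}\}$$

for large $T$. For a vector $\tilde x$ of copies, let $x$ consist of the first copy of each variable. Let $\Delta^2$ be the sum of the squared differences between consecutive copies of the same variable. Assign each test to a bag $i$ containing its variables, and let $x^{(i)}$ denote the copies with index $i$. Define

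$$\tilde f(\tilde x)=\sum\varphi_K(Px^{(i)})+\frac\mu2\|x\|^2+\frac\Omega2\Delta^2,$$

where $\Omega$ is a power of $n$ chosen below.

The Hessian of $\tilde f$ has bandwidth at most $2(h+2)\bar\omega$. Every copy differs from the first copy of its variable by at most $\sqrt n\,\Delta$. Hence $\|\tilde x\|^2\le2n(\|x\|^2+n\Delta^2)$. Also $\tilde f^*\le f^*\le1$, and $1/\mu=O(T^2)$. These facts give the polynomial bounds on the Hessian and the minimizer.

Suppose that $\tilde f(\tilde x)\le\tilde f^*+\alpha^2/(2\bar N)$. Then $\tilde f(\tilde x)\le2$, so $\Delta\le2/\sqrt\Omega$ and every term $\varphi_K$ is at most $2$. A nonnegative function with a $1$-Lipschitz gradient satisfies $\|\nabla\varphi_K\|^2\le2\varphi_K$. Replacing all copies by first copies moves the argument of each $\varphi_K$ by $O(n\Delta)$. It therefore changes the sum by $O(n^2/\sqrt\Omega)$, provided $\Omega\ge n^2$. For a sufficiently large fixed power $\Omega$ of $n$, we obtain

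$$f(x)\le f^*+\alpha^2/\bar N=f^*+\mu R_0^2/18.$$

A round for $\tilde f$ is simulated by a round for $f$ with $n^p\le n_0^{2p}$ points per element. Since $n^{1/3-\eta}<T$, the result follows from Lemma 6. □

**Remark 3.** An iteration of the algorithm of Cao and An [7] uses a gradient and a Hessian-vector product at the new iterate, and so counts as one round. The bounds therefore apply to that algorithm. They also apply to MCQN, to partitioned quasi-Newton methods and to sparse Newton methods with any globalization, if each adaptively chosen trial point is counted as a round.

There is no conflict with the local superlinear convergence proved in [4,5,7]. The hard functions have Lipschitz Hessians, but the Lipschitz constant depends on $\kappa$ and $\varepsilon$. On these functions, the fast local phase cannot take effect early enough to improve on the accelerated gradient method at accuracy $\varepsilon$.

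## 6. Conclusions

We showed that a known chordal Hessian pattern of polylogarithmic degree, in polynomial dimension, leaves the oracle complexity of smooth strongly convex minimization at $\Theta(\sqrt\kappa\ln(1/\varepsilon))$. This holds for randomized methods that see all derivatives of all elements. Nearly logarithmic cliques give almost the same bound in slightly superpolynomial dimension, and polylogarithmic bandwidth gives a bound polynomial in the dimension. On such patterns, sparsity makes each iteration cheap, but a better worst-case iteration count requires further assumptions.

The results concern the worst case, and their constants are large. They do not cover cliques of bounded size, or classes in which the Lipschitz constant of the Hessian is prescribed. We also do not claim that the exponent $1/3$ in Theorem 3 is optimal.
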